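# When Group Fairness Requires Individual Fairness: Sample Thresholds from the Perspective of Generalized Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a learner can guarantee group fairness without enforcing individual fairness. Individual unfairness is measured by the generalized entropy (GE) of the benefits, and group unfairness by its between-group term. Suppose there are $G$ small groups and $n$ samples. If the group sizes are unknown and $n\ll G/\ln G$, then arbitrarily near every population there is one on which a guarantee of group fairness forces individual fairness at the same level. Empirical risk minimization under a GE constraint is then optimal. If the sizes are known, the same holds for $n\ll\sqrt G$. Beyond that point the best guarantee descends from individual to group unfairness along a staircase with steps at $n=G^{1-1/k}$, whose heights we identify exactly. We also find the sample complexity of auditing the between-group term of any Lipschitz inequality index. For GE of integer order $\alpha\ge2$, group-fair learning over a class of VC dimension $d\le G$ takes $\Theta(d^{1/\alpha}G^{1-1/\alpha})$ samples.

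## 1 Introduction

Fairness requirements for classifiers are usually stated either for individuals or for groups. Speicher et al. (2018) put both on one scale. They assign each person a benefit and measure individual unfairness by the GE index $I$ of the benefits. The between-group term $V\le I$ of that index measures group unfairness.

Jin, Gim, Lee and Suh (2022) ask how $V$ responds when $I$ is controlled. They study empirical risk minimization under a GE constraint (FERM-GE) and observe that tightening the constraint can raise $V$. They also observe that $V$ is far below $I$ on their data. A constraint on $I$ therefore looks like a wasteful way to obtain group fairness.

We study the converse question: "Can a learner guarantee that $V$ is small without making $I$ small?" With two groups it can, because the group means are easy to estimate. Intersecting a few attributes, however, produces more groups than samples. We show that the answer then depends on how many people from one group appear together in the sample, and on whether the group sizes are known.

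The closest works on fairness are those of Agarwal et al. (2018), Donini et al. (2018), Kearns et al. (2018) and Monteiro Paes et al. (2023). The guarantees of the first two need every constrained group to be well represented in the sample. Kearns et al. handle many subgroups, but the sample size must exceed the VC dimension of the subgroup class, which is $G$ for the unions of $G$ groups. Monteiro Paes et al. test exact parity of a fixed model with about $\sqrt G$ samples. We allow a nonzero level of unfairness, which changes the exponent, and we treat learning as well as testing.

The closest statistical work is that of Barber (2020) and Lee and Barber (2021). They show that distribution-free inference on a conditional mean is limited until feature values repeat, at about $\sqrt G$ samples. Our Theorem 1(a) adapts their resampling argument. Our other results concern the range above this threshold.

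Our tools come from the estimation of properties of distributions:

- Moment matching and its duality with polynomial approximation appear in Raskhodnikova et al. (2009), Cai and Low (2011), Valiant and Valiant (2011), and Wu and Yang (2016).
- Exponents of the form $1-1/k$ appear in Acharya et al. (2017) and Kong and Valiant (2018). Moments of a population of means are used by Tian, Kong and Valiant (2017).
- Masking light elements by heavy ones is due to Batu et al. (2013), and splitting heavy elements to Diakonikolas and Kane (2016).
- Zeng et al. (2024) find a related gap between known and unknown covariate distributions in causal inference.

Our contributions are the following.

(i) We prove that individual fairness is necessary for a guarantee of group fairness up to $G/\ln G$ samples when the group sizes are unknown. This range is optimal up to the logarithm (Theorem 1).

(ii) For known sizes, we find the exact limiting accuracy of the best such learner on every random-effects population with finitely many feature values (Theorem 2).

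(iii) We determine the sample complexity of auditing $V$ for every index. Among scale-invariant indices, only functions of GE with $\alpha=2$ can be audited at every accuracy with $O(\sqrt G)$ samples (Theorem 3 and Corollary 1).

(iv) We give a learner that guarantees group fairness from fewer samples than groups, and a lower bound that matches it for integer $\alpha\ge2$ (Theorem 4).

## 2 Problem Formulation

**Example 1.** A bank accepts every applicant from a million equally large groups. In one population, half of each group is creditworthy. In another, half of the groups are entirely creditworthy and the rest are entirely not. The individual unfairness $I$ is the same in both. The first has $V=0$ and the second has $V=I$. A hundred samples almost never contain two members of one group, so they cannot tell these populations apart.

### 2.1 Inequality Indices

Fix $c>a>0$, and let $r=c/a$ and $B=[c-a,c+a]$. An *index* is a function $I$ on probability distributions on $B$ with two properties.

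- It is Lipschitz for the Wasserstein distance $W_1(\nu,\nu')=\int_B|F_\nu-F_{\nu'}|$, where $F_\nu$ is the distribution function.
- It obeys the Pigou–Dalton principle: if $\mathsf E[b'\mid b]=b$, then the law of $b'$ has index at least that of the law of $b$.

The Gini coefficient is an index. So is GE of order $\alpha\ge0$ (Shorrocks 1980), defined by $I_\alpha(\nu)=\int f_\alpha(b/\mu)\,d\nu(b)$, where $\mu$ is the mean of $\nu$ and
$$f_0(x)=-\ln x,\qquad f_1(x)=x\ln x,\qquad f_\alpha(x)=\frac{x^\alpha-1}{\alpha(\alpha-1)}\quad(\alpha\ne0,1).$$
We will use the identity
$$I_\alpha(\nu)=\mu^{-\alpha}\int f_\alpha\,d\nu+g_\alpha(\mu),\tag{1}$$
where $g_1(\mu)=-\ln\mu$ and $g_\alpha(\mu)=f_\alpha(1/\mu)$ for $\alpha\ne1$. The letter $C$ denotes constants that depend only on $I$, $a$ and $c$, unless stated otherwise.

### 2.2 Individual and Group Unfairness

The feature space $\mathcal X$ is partitioned into finitely many groups. A *population* is a distribution $P$ on $\mathcal X\times\{0,1\}$. Group $g$ has *size* $m_g$, its probability under $P$, and conditional law $P_g$.

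A classifier $h:\mathcal X\to[0,1]$ gives the probability of acceptance. Its risk is $R(h,P)=\mathsf E|h(x)-y|$, and the expected benefit of an individual is
$$b_h(x,y)=a(h(x)-y)+c.$$
For binary $h$ this is the benefit used by Jin et al. Let $\mu_g=\mathsf E_{P_g}b_h$, and define
$$I(h,P)=I(\text{law of }b_h\text{ under }P),\qquad V(h,P)=I(\text{law of }\mu_g\text{ for }g\sim m).$$
For GE, $V$ is the usual between-group term. The Pigou–Dalton principle gives $V\le I$.

Both quantities change by at most $C\,\mathrm{TV}(P,P')$ when $P$ is replaced by $P'$, where TV is total variation distance. For $V$ this follows from
$$m_g|\mu_g-\mu_g'|\le|m_g\mu_g-m'_g\mu'_g|+(c+a)|m_g-m_g'|.$$

### 2.3 Safe Learners

A learner receives $n\ge1$ independent samples from $P$ and may use randomness. It outputs any classifier $\hat h$, or it declines by returning $\bot$. We set $R(\bot,P)=\infty$ and $I(\bot,P)=V(\bot,P)=-\infty$. The following notion is that of Thomas et al. (2019).

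**Definition 1.** A learner is *$(\beta,\delta)$-safe for sizes $m$* if
$$\Pr[V(\hat h,P)>\beta]\le\delta$$
for every population with those sizes. It is *$(\beta,\delta)$-safe for unknown sizes* if this holds for every population.

Sizes may be known from a census, for example. We ask how accurate a safe learner can be.

## 3 Necessity of Individual Fairness

FERM-GE gives one safe learner.

**Proposition 1.** Let $\mathcal H$ be a binary class of VC dimension $d$, and let $n\ge C(d+\ln(1/\delta))/\eta^2$. Minimize the empirical risk over the $h\in\mathcal H$ whose empirical index is at most $\beta-\eta$. This learner is $(\beta,\delta)$-safe for unknown sizes and for every partition. With probability at least $1-\delta$, its risk is at most
$$\inf\{R(h,P):h\in\mathcal H,\ I(h,P)\le\beta-2\eta\}+\eta.$$

*Proof.* The risk and the law of $b_h$ are determined by the false positive and false negative probabilities. By the VC inequality, the empirical values of $R$ and $I$ are therefore within $\eta/2$ of the true ones, uniformly over $\mathcal H$. Now use $V\le I$. ∎

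Our first main result says that this use of $V\le I$ loses nothing over a wide range of sample sizes. The proofs of all theorems are in the appendices.

**Theorem 1.** Let $G\ge3$ and $0<\eta<1$. Let $P$ be any population whose group sizes are all at most $1/G$.

(a) If a learner is $(\beta,\delta)$-safe for the sizes of $P$, then on samples from $P$,
$$\Pr[I(\hat h,P)>\beta+\eta]\le\delta+\frac{Cn}{\eta\sqrt G}.$$

(b) There is a constant $C_\eta$, depending only on $\eta$, $I$, $a$ and $c$, with the following property. Suppose a learner is $(\beta,\delta)$-safe for unknown sizes and
$$n\le \frac{G}{C_\eta\ln G}.$$
Then there is a population $\tilde P$ with $\mathrm{TV}(\tilde P,P)\le\eta$ such that, on samples from $\tilde P$,
$$\Pr[I(\hat h,\tilde P)>\beta+\eta]\le\delta+\eta.$$

In part (b), every classifier has almost the same risk, individual unfairness and group unfairness under $\tilde P$ as under $P$. So even where accurate classifiers with $V\approx0$ exist, a safe learner can be forced to keep $I$ below about $\beta$.

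Together with Proposition 1, this shows that FERM-GE is optimal among safe learners with outputs in $\mathcal H$, up to the slack $O(\eta)$. For $d\ll n\ll\sqrt G$ it is optimal on every population. For unknown sizes and $d\ll n\ll G/\ln G$, it is optimal in the worst case over every small neighborhood. This is consistent with the experiments of Jin et al., which use two groups. Lowering $I$ need not lower $V$, but with many groups it is the only way to lower the guarantee on $V$.

The range in (b) can be extended by at most the factor $\ln G$. With $G$ groups and a fixed binary classifier, the empirical law of $(g,b_h)$ has expected total variation error $O(\sqrt{G/n})$. Hence $V$ can be estimated once $n\gg G$.

## 4 From Individual Fairness to Group Fairness

From now on the sizes are known. We describe what happens between $\sqrt G$ and $G$ samples.

In this section $\mathcal X=\{1,\dots,G\}\times Z$ for a fixed finite set $Z$. The first coordinate names the group, and $m_g=1/G$. A *type* is a distribution $Q$ on $Z\times\{0,1\}$. For a distribution $\pi$ on types, let
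$$M_k(\pi)=\int Q^{\otimes k}\,d\pi(Q).$$
This is the joint law of $k$ people drawn from one random group.

For $u\in[0,1]^Z$, let $R(u,\pi)$ be the risk of $u$ under $M_1(\pi)$. Let $V(u,\pi)$ be the index of the law of $\mathsf E_Qb_u$ for $Q\sim\pi$. Define
$$V_k(u,\pi)=\max\{V(u,\pi'):M_k(\pi')=M_k(\pi)\},$$
$$R_k(\beta)=\min\{R(u,\pi):V_k(u,\pi)\le\beta\},$$
with $\min\emptyset=\infty$.

**Theorem 2.** Fix $k\ge1$, $\beta$, $\eta>0$ and $\pi$. Let $G\to\infty$ with
$$n^k/G^{k-1}\to\infty\qquad\text{and}\qquad n^{k+1}/G^k\to0.$$
Form $P$ by drawing the types of the groups independently from $\pi$.

(a) Every sequence of $(\beta,o(1))$-safe learners satisfies
$$\Pr[R(\hat h,P)\ge R_k(\beta+\eta)-\eta]\to1.$$

(b) There is a sequence of $(\beta,o(1))$-safe learners, not depending on $\pi$ or $\eta$, that satisfies
$$\Pr[R(\hat h,P)\le R_k(\beta-\eta)+\eta]\to1.$$

(c) $V_1(u,\pi)$ is the individual unfairness of $u$ under $M_1(\pi)$. The sequence $V_k(u,\pi)$ is nonincreasing and converges to $V(u,\pi)$.

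Safety in (b) holds for all populations with these sizes, not only the random ones. The learners in (a) may use the group names.

For $n=G^\theta$, the optimal risk is therefore a step function of $\theta$, with steps only at $\frac12,\frac23,\frac34,\dots$. Individual fairness is the first level and group fairness is the limit.

**Example 2.** Take $a=1$, $c=2$ and $\alpha=0$. Let $Z$ be a single point, let the base rates of the groups be uniform on $[0,1]$, and accept everyone. The group means are then uniform on $[2,3]$, and $V=0.00675$. The first three levels are as follows.

| Sample size | Maximizing law of the group means | Best guarantee |
|---|---|---|
| $1\ll n\ll G^{1/2}$ | $\frac12\delta_2+\frac12\delta_3$ | $V_1=I=0.02041$ |
| $G^{1/2}\ll n\ll G^{2/3}$ | $\frac14\delta_2+\frac34\delta_{8/3}$ | $V_2=0.00738$ |
| $G^{2/3}\ll n\ll G^{3/4}$ | $\frac16\delta_2+\frac23\delta_{5/2}+\frac16\delta_3$ | $V_3=0.00680$ |

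The $k$-th law matches the first $k$ moments of the uniform law. It is a maximizer because the degree-$k$ interpolant of $-\ln x$ at its atoms, with interior atoms doubled, lies above $-\ln x$ on $[2,3]$.

## 5 Auditing and Learning with Fewer Samples than Groups

The feature space is now arbitrary, and there are at most $G$ groups with arbitrary known sizes. Implied constants may depend on the index and on $\varepsilon$, but not on $G$ or $d$. Define
$$\Delta_k=\max\{I(\nu)-I(\nu'):\nu,\nu'\text{ have the same first }k\text{ moments}\}.$$
By compactness, $\Delta_k$ is nonincreasing and tends to $0$.

### 5.1 Auditing

An *$\varepsilon$-audit* receives $h$, $\beta$, the sizes and a sample. It must accept with probability at least $2/3$ if $V(h,P)\le\beta$. It must reject with probability at least $2/3$ if $V(h,P)>\beta+\varepsilon$.

**Theorem 3.** For every index, if $\Delta_k<\varepsilon$, then $O(G^{1-1/k})$ samples suffice for an $\varepsilon$-audit. If $\varepsilon<\Delta_{k-1}$, then $\Omega(G^{1-1/k})$ samples are necessary.

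This settles the order of growth for all $\varepsilon$ outside the countable set $\{\Delta_k\}$.

**Corollary 1.**

(a) A scale-invariant index admits $\varepsilon$-audits with $O(\sqrt G)$ samples for every $\varepsilon>0$ if and only if it is a function of $I_2$.

(b) For $I_\alpha$ with $\alpha\in\{2,3,\dots\}$ and small $\varepsilon$, the sample complexity is $\Theta(G^{1-1/\alpha})$.

(c) For every other $\alpha\ge0$, we have $\Delta_k\asymp k^{-\alpha-1}\rho^{-k}$, where $\rho=r+\sqrt{r^2-1}$. Outside the countable set above, the sample complexity is $\Theta(G^{1-1/k})$ with $k\sim\ln(1/\varepsilon)/\ln\rho$ as $\varepsilon\to0$.

The deviation bounds of Jin et al. favor small $\alpha$. For group fairness over many groups, $\alpha=2$ is the best choice.

Knowing the sizes is essential here. Apply Theorem 1(b) to the first population of Example 1, with $G$ groups. For any index with $I>V$ on that population and small $\varepsilon$, an audit without the sizes needs $\Omega(G/\ln G)$ samples.

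### 5.2 Learning

Let $\mathcal H$ be a binary class of VC dimension $d$. An *$\varepsilon$-learner* receives $\beta$, the sizes and a sample. Whenever some $h\in\mathcal H$ has $V(h,P)\le\beta$, it must output, with probability at least $2/3$, a classifier with
$$V(\hat h,P)\le\beta+\varepsilon,\qquad R(\hat h,P)\le\inf\{R(h,P):h\in\mathcal H,\ V(h,P)\le\beta\}+\varepsilon.$$
The output need not belong to $\mathcal H$.

**Algorithm 1 (fair ERM with moment constraints).** The inputs are $\beta$, an order $k$ and a tolerance $\zeta$.

1. Extract $k$-tuples of sample points from a common group, as in Lemma 3.
2. For $h\in\mathcal H$ and $j\le k$, estimate $\sum_gm_g\big((\mu_g-c)/a\big)^j$ from the products $\prod_{i\le j}(h(x_i)-y_i)$ over these tuples.
3. Call $h$ admissible if some $\nu$ with $I(\nu)\le\beta$ has moments $\int((b-c)/a)^j\,d\nu$ within $\zeta$ of these $k$ estimates.
4. Return an admissible $h$ of least empirical risk, or $\bot$ if there is none.

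**Theorem 4.**

(a) For every index, if $\Delta_k<\varepsilon$, then Algorithm 1 with small enough $\zeta$ is an $\varepsilon$-learner with $O(d+d^{1/k}G^{1-1/k})$ samples.

(b) Let $I=I_\alpha$ and $k\ge2$, with $k\le\alpha$ if $\alpha\in\{2,3,\dots\}$. Let $\mathcal X=\{1,\dots,G\}\times Z$, where $Z$ is now arbitrary. Let $\mathcal H$ be any class of functions of $z\in Z$ with VC dimension $3\le d\le G$. If $\varepsilon\le C^{-k}$ and $G$ is large enough in terms of $k$, then every $\varepsilon$-learner needs $\Omega(d^{1/k}G^{1-1/k})$ samples.

For integer $\alpha\ge2$ and small $\varepsilon$, the sample complexity is thus
$$\Theta\big(d^{1/\alpha}G^{1-1/\alpha}\big).$$
For $\alpha=2$ this is $\Theta(\sqrt{dG})$, whereas estimating every group separately takes order $dG$ samples. For the other orders, including $0$ and $1$, it is $G\,(d/G)^{\Theta(1/\ln(1/\varepsilon))}$.

## 6 Summary

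A guarantee of group fairness forces individual fairness until the sample reaches about $G/\ln G$ points if the group sizes are unknown, and about $\sqrt G$ points if they are known. With known sizes, each further order of repetition within groups replaces the individual index by a weaker constraint, and these constraints converge to the between-group term.

We have not closed the logarithmic gap for unknown sizes. Nor have we found the constant in the learning exponent for $\alpha\notin\{2,3,\dots\}$. All results concern sample size, and we make no claim about running time.

## Appendix A: Three Lemmas

In Lemmas 1 and 2 the sizes are fixed, and the laws $P_g$ are drawn independently from priors $\pi_g$. Put $\kappa=\sum_gm_g^2$. Let $\nu_h$ be the law of $\mathsf E_Qb_h$ when $g\sim m$ and $Q\sim\pi_g$. Error terms are read as zero when $\hat h=\bot$.

**Lemma 1.** For any learner and any functions $\phi_g(h,Q)\in[0,1]$,
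$$\mathsf E\Big|\sum_gm_g\Big(\phi_g(\hat h,P_g)-\int\phi_g(\hat h,Q)\,d\pi_g(Q)\Big)\Big|\le n\kappa+\sqrt\kappa.$$
Consequently, $\mathsf E|V(\hat h,P)-I(\nu_{\hat h})|\le C(n\kappa+\sqrt\kappa)$.

*Proof.* The groups that appear in the sample have expected total size at most $n\kappa$. Condition on the sample and on the learner's randomness. The laws of the other groups are still independent with priors $\pi_g$, so their terms form a centered sum with variance at most $\kappa$. This gives the first bound. For the second, take $\phi_g=\mathbf 1\{\mathsf E_Qb_h\le t\}$, integrate over $t\in B$, and use the Lipschitz property. ∎

**Lemma 2.** Let two families of priors agree outside a set $A$ of groups. Suppose that for $g\in A$ they have the same $\int Q^{\otimes j}d\pi_g$ for all $j<k$. Then the two laws of the sample are within total variation distance $\binom nk\sum_{g\in A}m_g^k$.

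*Proof.* The sequence of sampled groups has the same law in both cases. Given this sequence, the samples have the same law unless some group of $A$ occurs at least $k$ times. The stated quantity is a union bound for that event. ∎

**Lemma 3.** Suppose there are at most $G$ groups, with known sizes. Let $\Phi$ be a class of $[-1,1]$-valued functions of $k$-tuples of examples. Suppose it has at most $A\,(e(1+kq/d))^d$ restrictions to any $q$ tuples, where $d\ge1$. For $\zeta,\delta\in(0,1)$ there is a constant $C'=C'(A,k,\zeta,\delta)$ such that, from
$$n\ge C'(d+d^{1/k}G^{1-1/k})$$
samples, one can estimate all the numbers $\sum_gm_g\mathsf E_{P_g^{\otimes k}}\phi$, $\phi\in\Phi$, within $\zeta$ with probability at least $1-\delta$.

*Proof.* Let $G'=\max(G,n)$. Split group $g$ into $\lceil m_gG'\rceil$ cells of equal size, by sending each of its sample points to a uniformly random cell. There are at most $2G'$ cells, each of size at most $1/G'$. Discard the cells of size below $\zeta/(8G')$. Their total size is at most $\zeta/4$.

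Use only a Poisson$(n/2)$ number of sample points. This number exceeds $n$ with probability at most $2/n$. The cells now receive independent data. A remaining cell of size $p$ receives at least $k$ points with probability at least
$$\frac{(np/2)^k}{2\,k!}\ge Np,\qquad\text{where } N=\frac{(n/2)^k}{2\,k!}\Big(\frac{\zeta}{8G'}\Big)^{k-1}.$$
When it does, keep its first $k$ points with the probability that makes the overall chance of keeping a tuple exactly $Np$. This is possible because $p$ is known.

Let $\hat M(\phi)$ be $1/N$ times the sum of $\phi$ over the kept tuples. Its bias is at most $\zeta/4$. The number $q$ of kept tuples has mean at most $N$. Symmetrization over the independent cells and Massart's finite class lemma give
$$\mathsf E\sup_\phi|\hat M(\phi)-\mathsf E\hat M(\phi)|\le\frac2N\,\mathsf E\sqrt{2q\big(\ln(2A)+d+d\ln(1+kq/d)\big)}.$$
By the Cauchy–Schwarz and Jensen inequalities, the right side is $O\big(\sqrt{(d/N)\ln(e+N/d)}\big)$.

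Finally, $N$ is a constant multiple of $\min(n,n^k/G^{k-1})$, so $N/d$ is as large as we wish when $C'$ is large. Markov's inequality completes the proof. ∎

## Appendix B: Proof of Theorem 1

To *collapse* group $g$ means to replace $P_g$ by the point mass at one example drawn from $P_g$. A single draw from a collapsed group has law $P_g$.

### B.1 Known Sizes

Let $P'$ be obtained from $P$ by collapsing all groups independently. Then $\nu_h$ is the law of $b_h$ under $P$, and $\kappa\le1/G$. On samples from $P'$, safety, Lemma 1 and Markov's inequality give
$$\Pr[I(\hat h,P)>\beta+\eta]\le\delta+C(n/G+G^{-1/2})/\eta.$$
By Lemma 2 with $k=2$, this probability changes by at most $n^2/G$ when the samples come from $P$. The claim follows for $n\le\sqrt G$, and it is trivial otherwise. ∎

### B.2 Unknown Sizes

We enlarge a few groups so that the repetitions in them cancel the evidence from all the other groups.

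**A signed measure.** Let $K=\lceil\ln G\rceil$, and let $T\ge4$ be a constant to be chosen. Put $t_l=l^2T$ for $1\le l\le K$, and let $\ell_l$ be the Lagrange basis polynomials for these nodes. Since $0<1<t_1$,
$$|\ell_l(1)|\le|\ell_l(0)|=\frac{2(K!)^2}{(K-l)!\,(K+l)!}\le2.$$
Put $\tau_l=\ell_l(1)/t_l^2$, and let $\tau$ be the signed measure with mass $1$ at the point $1$ and mass $-\tau_l$ at $t_l$. Interpolation is exact up to degree $K-1$, so
$$\int s^q\,d\tau(s)=0\qquad(2\le q\le K+1).\tag{2}$$
The bound on $\ell_l(1)$ also gives
$$\sum_l|\tau_l|t_l\le4/T,\qquad\sum_l|\tau_l|t_l^2\le2K.\tag{3}$$

**Two random populations.** Draw multipliers $s_g$ independently from $|\tau|/\|\tau\|$, and note that $\|\tau\|\ge1$. Give group $g$ the size $m_gs_g/S$, where $S=\sum_gm_gs_g\ge1$.

- In $\tilde P$, group $g$ keeps the law $P_g$ if $\tau(\{s_g\})>0$, and is collapsed otherwise.
- In $P'$, group $g$ is collapsed if $\tau(\{s_g\})>0$, and keeps the law $P_g$ otherwise.

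Let $\theta=\sum_{g:s_g\ne1}m_gs_g$. By (3), $\mathsf E\theta\le4/T$. Both $P$ and $\tilde P$ dominate the measure $S^{-1}\sum_{g:s_g=1}m_gP_g$, whose mass is $1-\theta/S$. Hence $\mathrm{TV}(\tilde P,P)\le\theta$.

**Under $P'$, group unfairness is close to individual unfairness.** Condition on the multipliers and apply Lemma 1 to $P'$. The groups with $s_g=1$ are collapsed. By the same domination, $\nu_h$ is within total variation distance $\theta$ of the law of $b_h$ under $P$, for every $h$. By (3), the sum of the squared sizes has mean at most $(1+2K)/G$. So on samples from $P'$,
$$\mathsf E|V(\hat h,P')-I(\hat h,P)|\le C\big(nK/G+\sqrt{K/G}+1/T\big).\tag{4}$$

**The two populations are indistinguishable.** Let $\lambda_g=Tnm_g$. Draw a Poisson$(\lambda_gs_g)$ number of points from each group $g$, and shuffle all the points. Given the population, this is an independent sample of Poisson$(TnS)$ length. By Chebyshev's inequality, it has fewer than $n$ points with probability at most $4/T$.

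The data of different groups are independent. For at most one point, a collapsed group and an intact group give the same law. So the distance between the two laws of the data of group $g$ is at most
$$\frac1{\|\tau\|}\sum_{j\ge2}\Big|\int e^{-\lambda_gs}\frac{(\lambda_gs)^j}{j!}\,d\tau(s)\Big|.$$
Expand the exponential and collect the powers $s^q$. The terms with $q\le K+1$ vanish by (2). Since $s\le K^2T$ and $q!\ge(K/e)^q$ for $q\ge K$, the distance is at most
$$\sum_{q\ge K+2}\frac{(2\lambda_gK^2T)^q}{q!}\le\sum_{q\ge K+2}\xi_g^q,\qquad\text{where }\xi_g=2eT^2Knm_g.$$
The hypothesis on $n$ gives $nK/G\le2/C_\eta$. For large $C_\eta$ we therefore have $\xi_g\le e^{-2}$ and $\sum_g\xi_g\le Ge^{-2}$. The distances then sum to at most $2Ge^{-2K-4}\le1/G$. Thus the laws of $n$ samples from $\tilde P$ and from $P'$ are within $1/G+8/T$.

**Conclusion.** The event $\{I(\hat h,P)>\beta+\eta/2\}$ depends only on the sample and on the learner's randomness. By safety on $P'$, by (4), and by indistinguishability, its probability on samples from $\tilde P$ is at most
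$$\delta+\frac C\eta\big(C_\eta^{-1/2}+1/T\big).$$
Here we used $1/G\le K/G\le nK/G\le2/C_\eta$.

Also $|I(h,\tilde P)-I(h,P)|\le C\theta$ for every $h$. The event that $\theta\le\eta$ and $C\theta\le\eta/2$ has probability $1-O(1/(T\eta))$. Choose $T$ large, and then $C_\eta$ large. Averaging over this event yields a realization of $\tilde P$ with the stated properties. ∎

## Appendix C: Proof of Theorem 2

The distributions on types form a compact space under weak convergence. On this space $M_k$ is continuous, and $V(u,\cdot)$ is equicontinuous over $u\in[0,1]^Z$. Note that $M_k$ determines $M_j$ for $j\le k$.

**(a)** By compactness, there is a finite set $\Pi$ of distributions $\pi'$ with $M_k(\pi')=M_k(\pi)$ such that
$$\max_{\pi'\in\Pi}V(u,\pi')\ge V_k(u,\pi)-\eta/2\quad\text{for all }u.$$
For an output $\hat h\ne\bot$, put $\bar u(z)=G^{-1}\sum_g\hat h(g,z)$.

Fix $\pi'\in\Pi$ and draw the types from $\pi'$. Then $\nu_{\hat h}$ is the law of $\mathsf E_Qb_{\hat h(g,\cdot)}$, with $g$ uniform and $Q\sim\pi'$ independent. The conditional mean of this variable given $Q$ is $\mathsf E_Qb_{\bar u}$. The Pigou–Dalton principle gives $I(\nu_{\hat h})\ge V(\bar u,\pi')$. Since $n/G\to0$, Lemma 1 and safety imply
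$$\Pr[\hat h\ne\bot,\ V(\bar u,\pi')>\beta+\eta/2]\to0.$$
By Lemma 2, this probability changes by at most $n^{k+1}/G^k\to0$ when the types are drawn from $\pi$.

Take a union bound over $\Pi$. With probability tending to one, either $\hat h=\bot$ or $V_k(\bar u,\pi)\le\beta+\eta$. The risk is affine in the classifier, so Lemma 1 also shows that $R(\hat h,P)-R(\bar u,\pi)\to0$ in probability on $\{\hat h\ne\bot\}$. This proves (a).

**(b)** Let $\pi_P$ be the empirical distribution of the $G$ types, so that $V(u,P)=V(u,\pi_P)$. Apply Lemma 3 to the indicators of the finitely many $k$-tuples. A diagonal argument gives $\zeta_G\to0$ and an estimate $\hat M$ such that
$$\|\hat M-M_k(\pi_P)\|_\infty\le\zeta_G$$
with probability $1-o(1)$, uniformly over $P$.

Let $\hat\Pi=\{\pi':\|\hat M-M_k(\pi')\|_\infty\le\zeta_G\}$. The learner minimizes the empirical risk over the $u$ with $V(u,\pi')\le\beta$ for all $\pi'\in\hat\Pi$, and returns $\bot$ if there are none. It is safe because $\pi_P\in\hat\Pi$ with probability $1-o(1)$.

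If $R_k(\beta-\eta)=\infty$, there is nothing more to prove. Otherwise let $u^*$ attain it. For types drawn from $\pi$, we have $\hat M\to M_k(\pi)$ in probability. By compactness,
$$\sup_{\pi'\in\hat\Pi}V(u^*,\pi')\le V_k(u^*,\pi)+\eta\le\beta$$
with probability tending to one, so $u^*$ is feasible. The empirical risks converge uniformly over $[0,1]^Z$, and (b) follows.

**(c)** If $M_1(\pi')=M_1(\pi)$, then $V(u,\pi')$ is at most the individual unfairness, by the Pigou–Dalton principle. Equality holds when $\pi'$ is supported on point masses.

The constraint sets shrink as $k$ grows. Any limit point of the maximizers has all the moments of $\pi$, and so equals $\pi$. Hence $V_k(u,\pi)\to V(u,\pi)$. ∎

## Appendix D: Proofs of Theorem 3, Theorem 4(a) and Corollary 1

### D.1 Upper Bounds

Suppose $\Delta_k<\varepsilon$. By compactness there is $\zeta>0$ with the following property. If the first $k$ moments of $(b-c)/a$ under two laws differ by at most $2\zeta$, then their indices differ by less than $\varepsilon$.

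Under $P_g^{\otimes k}$, the product $\prod_{i\le j}(h(x_i)-y_i)$ has mean $((\mu_g-c)/a)^j$. By Sauer's lemma, these products satisfy the hypothesis of Lemma 3 with $A=k$. For a single classifier we may take $d=1$. So with probability at least $5/6$, all the estimates in Algorithm 1 are accurate within $\zeta$.

On this event, every $h$ with $V(h,P)\le\beta$ is admissible, and every admissible $h$ has $V(h,P)<\beta+\varepsilon$. This gives the audit. Uniform convergence of the risk takes $O(d/\varepsilon^2)$ samples and completes the proof of Theorem 4(a). ∎

### D.2 Lower Bound for Auditing

Take $\nu$ and $\nu'$ with the same first $k-1$ moments and $I(\nu')-I(\nu)>\varepsilon$. Choose $\beta$ with $I(\nu)<\beta<I(\nu')-\varepsilon$.

Use $G$ equal groups, each with two points. At the first point $h=1$ and $y=0$. At the second, $h=0$ and $y=1$. Give the first point conditional probability $(\mu_g-c+a)/(2a)$, so that the group has mean benefit $\mu_g$.

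Draw the $\mu_g$ independently, either all from $\nu$ or all from $\nu'$. Then $V(h,P)$ converges in probability to $I(\nu)$ or to $I(\nu')$, so an audit distinguishes the two cases with advantage $1/3-o(1)$. The law $P_g$ is affine in $\mu_g$. By Lemma 2, the advantage is at most $n^k/G^{k-1}$. Hence $n=\Omega(G^{1-1/k})$. ∎

### D.3 Proof of Corollary 1

**(a)** By Theorem 3, the stated property holds if and only if $\Delta_2=0$. This means that $I$ is a continuous function $F(\mu,\omega)$ of the mean $\mu$ and of $\omega=\mathrm{Var}/\mu^2=2I_2$. Every function of $I_2$ has this form.

Conversely, fix $\omega$. The attainable means form the interval on which
$$\omega\mu^2\le(\mu-c+a)(c+a-\mu).$$
Each interior point is attained by a two-point or one-point law in the interior of $B$. Small rescalings of that law stay in $B$. By scale invariance, $F(\cdot,\omega)$ is locally constant in the interior of the interval, and so it is constant.

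**(b) and (c)** Let $E_k$ be the error of best uniform approximation of $f_\alpha$ by polynomials of degree $k$ on $[r-1,r+1]$. We use the following standard duality (Cai and Low 2011; Wu and Yang 2016): over pairs of probability measures on this interval with the same first $k$ moments, the maximum of $\int f_\alpha\,d(\nu-\nu')$ is $2E_k$.

Scale invariance and (1) give $\Delta_k\asymp E_k$ for $k\ge1$. For integer $\alpha\ge2$ we have $E_\alpha=0<E_{\alpha-1}$, which proves (b).

For (c), let $a_j$ be the $j$-th Fourier coefficient of $f_\alpha(r+\cos\varphi)$. Then
$$|a_{k+1}|\le E_k\le2\sum_{j>k}|a_j|.$$
It suffices to show that $|a_j|\asymp j^{-\alpha-1}\rho^{-j}$ for large $j$, a classical estimate of Bernstein's type. We use $r+\cos\varphi=\frac\rho2|1+e^{i\varphi}/\rho|^2$.

- For $\alpha=0$, the logarithmic series gives $|a_j|=\rho^{-j}/j$.
- For $\alpha=1$, multiplying that series by $r+\cos\varphi$ gives
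$$|a_j|=\rho^{-j}\Big(\frac{\rho}{2j(j-1)}-\frac1{2\rho j(j+1)}\Big).$$
- For non-integer $\alpha$, the binomial series shows that $a_j$ is a fixed nonzero multiple of
$$\rho^{-j}\sum_{l\ge0}\binom\alpha l\binom\alpha{j+l}\rho^{-2l}.$$
For $j>\alpha$, the ratio $\binom\alpha{j+l}/\binom\alpha j$ is at most $1$ in absolute value, and it tends to $(-1)^l$ as $j\to\infty$. So the sum is asymptotic to $\binom\alpha j(1-\rho^{-2})^\alpha$. Finally, $|\binom\alpha j|\asymp j^{-\alpha-1}$. ∎

## Appendix E: Proof of Theorem 4(b)

Divide all benefits by $a$, which does not change GE. Let $J=\lfloor(d-1)/2\rfloor\ge d/4$, and let $z_0,z_1,\dots,z_{2J}$ be shattered by $\mathcal H$. Using fewer groups if necessary, we may assume that $2J$ divides $G$. This loses at most a factor $2$ in $G$. Take $G$ equal groups, divided into $2J$ equal blocks. Write $\mathrm{avg}$ for the average over groups.

**The populations.** For $s\in[0,\frac14]$, put $\omega(s)=(r-s)/r$ if $\alpha>0$, and $\omega(s)=1$ if $\alpha=0$. The parameters $w\in(0,\frac14]$ and $p\in[0,1]$ are chosen below. A group in block $j$ with parameter $s$ has the following law:

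- mass $w\omega(s)$ on $z_j$, with a Bernoulli$(p)$ label;
- mass $s$ on $(z_0,1)$;
- the remaining mass on $(z_0,0)$.

This law is affine in $s$.

Let $\pi_0$ and $\pi_1$ be the laws of $i/(4k)$, where $i$ is Binomial$(k,\frac12)$ conditioned to be even or odd respectively. By the mean value theorem for finite differences, every smooth $F$ satisfies
$$\Big|\int F\,d(\pi_0-\pi_1)\Big|=2^{1-k}(4k)^{-k}|F^{(k)}(\xi)|\tag{5}$$
for some $\xi\in[0,\frac14]$. In particular, the first $k-1$ moments of $\pi_0$ and $\pi_1$ agree.

Pair the blocks. In each pair, a fair coin gives $\pi_0$ to one block and $\pi_1$ to the other. Each group then draws $s_g$ independently from the prior of its block. Let $\bar\pi=(\pi_0+\pi_1)/2$.

**Linearization.** Consider $\mathcal L=R+\lambda V$ for a small constant $\lambda\in(0,1]$. Changing $h(g,z_0)$ to $0$ lowers the risk in group $g$ by at least $h(g,z_0)/4$. It moves the group mean by at most $h(g,z_0)$. Since the index is Lipschitz, this change does not increase $\mathcal L$ when $\lambda$ is small. So for lower bounds on $\mathcal L$ we may assume $h(\cdot,z_0)=0$.

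Write $u_g=h(g,z_j)$ for $g$ in block $j$. The risk in group $g$ and its mean benefit are
$$s_g+w\omega(s_g)\big(p+(1-2p)u_g\big)\qquad\text{and}\qquad r-s_g+w\omega(s_g)(u_g-p).$$
By (1), $V$ is a smooth function of the average of the group means and the average of their images under $f_\alpha$. Expand it around the means $r-s_g$. Uniformly in $u$,
$$V=V^0+w\operatorname{avg}\big[\psi(s_g)\omega(s_g)(u_g-p)\big]+O(w^2)+\mathcal E.$$
Here $V^0$ does not depend on $u$, and
$$\psi(s)=A_0+\bar v^{-\alpha}f_\alpha'(r-s),\qquad \bar v=\int(r-s)\,d\bar\pi.$$
The number $A_0$ is the derivative of (1) with respect to $\mu$, evaluated at the law of $r-s$ under $\bar\pi$. The error $\mathcal E$ comes from replacing the two empirical averages by their means, and $\mathsf E\sup_u|\mathcal E|\le C/\sqrt G$. The function $\psi$ and the constant in $O(w^2)$ are bounded independently of $k$.

Take $\lambda$ so small that $\lambda|\psi|\le1$. We can then choose $p\in[0,1]$ so that
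$$\chi(s)=\omega(s)\big(1-2p+\lambda\psi(s)\big)$$
has mean zero under $\bar\pi$. Its means under $\pi_0$ and $\pi_1$ are opposite. Call their absolute value $\Lambda$.

Up to an affine function, $\chi$ is a nonzero multiple of one of the following functions of $v=r-s$: $1/v$ if $\alpha=0$, $v\ln v$ if $\alpha=1$, and $v^\alpha$ otherwise. The multiple is bounded away from zero independently of $k$. For the permitted $k$, the $k$-th derivative is at least $k!\,C^{-k}$ in absolute value. So (5) gives $\Lambda\ge C^{-k}$ for a suitable $C$.

**A successful learner must identify most coins.** Let $h^*\in\mathcal H$ reject $z_0$ and accept $z_j$ exactly in the blocks where $\chi$ has mean $-\Lambda$. Write $u_g^*$ for its decisions. For the learner's output put
$$D=\operatorname{avg}|u_g-u_g^*|,$$
with $u_g=0$ if the output is $\bot$.

Apply Lemma 1, conditionally on the coins, to a rescaling of $\chi(s_g)(u_g-u^*_g)$. Together with the expansion above, it gives
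$$\mathcal L(\hat h)-\mathcal L(h^*)\ge w\Lambda D-C_1w^2-\mathcal E',\qquad \mathsf E|\mathcal E'|\le C(n/G+G^{-1/2}).\tag{6}$$
Enlarging $C_1$ if necessary, set
$$w=\frac{\Lambda}{100\,C_1}\le\frac14,\qquad \varepsilon=\frac{w\Lambda}{200}.$$
Then $\varepsilon\ge C^{-k}$ for a larger $C$. A learner for a smaller tolerance is also a learner for this one.

As $G$ grows, $V(h^*,P)$ concentrates around a number $V^*$. This number does not depend on the coins, because half of the groups use each prior. Let $\beta=V^*+\varepsilon$.

Suppose $n\le c_kJ^{1/k}G^{1-1/k}$ for a small constant $c_k>0$, so that also $n/G\le c_k$. For large $G$, except with probability $1/50$,
$$\beta-2\varepsilon\le V(h^*,P)\le\beta\qquad\text{and}\qquad|\mathcal E'|\le w\Lambda/50.$$
If these inequalities hold and the learner succeeds, then $\mathcal L(\hat h)-\mathcal L(h^*)\le4\varepsilon$. In that case (6) gives $D\le1/20$. Hence
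$$\mathsf ED\le\tfrac13+\tfrac1{50}+\tfrac1{20}<0.41.$$

**No coin can be identified.** Fix all the coins but one. By Lemma 2, flipping the remaining coin changes the law of the sample by at most
$$\frac GJ\binom nkG^{-k}\le c_k^k\le\frac1{10}$$
in total variation. The flip reverses $u_g^*$ for every group in that pair of blocks. Therefore
$$\mathsf E|u_g-u_g^*|\ge\tfrac12\big(1-\tfrac1{10}\big)=0.45$$
for every $g$, which contradicts $\mathsf ED<0.41$. So $n>c_kJ^{1/k}G^{1-1/k}$, and this is $\Omega(d^{1/k}G^{1-1/k})$. ∎
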